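# How to Turn Membership Inference on Updated Models into Timing Inference, and Back

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who watches a model go through $k$ updates can ask *whether* a record was used, or *when*. The known general conversion from the first kind of attack to the second loses a factor of $k$. We show that the two tasks are equivalent, with no dependence on $k$, for every learner that computes each release from earlier releases and the new batch. Any membership attack with true-positive rate $\beta$ and false-positive rate $\alpha<\beta$ yields an attack that names the exact update with probability at least $(\beta-\alpha)^2/(\beta-\alpha^2)$. Only $\tilde O(\log k)$ shadow training runs are needed to approach this bound. Conversely, naming the update with probability $1/k+\epsilon$ yields membership advantage $\Omega(\epsilon/\log(2/\epsilon))$. Both reductions are optimal up to constant factors as $k$ grows. We also find the sharp constant $2\pi$ in the first direction, and the exact limiting trade-off for online attacks in the second. Replaying a single old batch can break the equivalence in both directions.

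## 1 Introduction

Membership-inference (MI) attacks detect that a record was used to train a model [10, 16, 4]. When the model is updated over time, the date of a record can be as sensitive as its presence. A patient's entry into a clinical dataset, for instance, marks the time of a diagnosis.

Jagielski, Wu, Oprea, Ullman and Geambasu [11] measure these two risks separately. *Generic accuracy* asks whether the target belongs to any of $k$ update sets, and *specific accuracy* also asks which one. They design an attack for each. They also observe that an attack with generic accuracy $p$ reaches specific accuracy $p/k$ by guessing the update at random.

Is this factor of $k$ real? That is, can a frequently updated model reveal who participated while concealing when? The following example suggests an answer.

**Example 1.** Suppose each update appends an idealized Bloom filter of its batch, with false-positive rate $r/k$, where $1\ll r\ll k$. A non-member matches roughly a Poisson($r$) number of filters, and a member matches one more. The best membership advantage is therefore $\Delta\approx1/\sqrt{2\pi r}$. Choosing a random matching filter dates a member correctly with probability $s\approx1/r$. Thus $s\approx2\pi\Delta^2$, however large $k$ is.

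We prove that this example is extremal among all *incremental* learners, which update the released model using only the new batch. The class contains the SGD-New strategy of [11] for every architecture, loss and data distribution. Our attack replaces the usual loss score by a *forecast*: the probability that a given MI attack would eventually answer IN if training continued without the target. Differences of consecutive forecasts locate the target's update.

Our contributions are the following.

1. **Whether implies when.** We convert any MI attack, even one that examines only the final model, into a dating attack of accuracy at least $(\beta-\alpha)^2/(\beta-\alpha^2)$. With $\beta=0.8$ and $\alpha=0.1$, it dates 62% of members exactly, whether there are ten updates or a million. A bisection variant uses $\tilde O(\log k)$ shadow runs (Theorems 1 and 3).

2. **When implies whether.** We give an efficient reduction in the other direction that loses only a logarithm of the advantage (Theorem 4).

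3. **Both losses are necessary.** The optimal advantage $\Delta$ and the optimal dating accuracy $s$ satisfy
$$(2\pi-O(\Delta))\,\Delta^2\;\le\;s\;\le\;\tfrac1k+O\big(\Delta\ln(e/\Delta)\big).$$
The constant $2\pi$ is sharp. For online attacks the upper bound is $1/k+\Delta\ln(e/\Delta)$, which is attained to within $1/k$ (Theorems 5 and 6).

4. **Replay changes the answer.** A learner that also reads the previous batch can reveal either fact perfectly while hiding the other perfectly. Against an attacker who knows the other records, a window of $w$ batches weakens our first guarantee by a factor of at most $w$, and this is tight (Theorem 7).

For incremental training, then, protecting membership and protecting arrival times are the same goal, up to these losses.

## 2 Related Work

**Membership Inference with Model Updates.** Michel, Basu and Kaufmann [14] derive optimal sequential tests for Gaussian means and Gaussian gradient models. They show that the likelihood ratio for a given insertion time involves only one transition, and they use the average and the maximum of these ratios as membership tests. Section 5 starts from the same factorization. Fu et al. [8] learn insertion and deletion times with a recurrent network. They report that fluctuations of the confidence score at unrelated updates mislead the Delta attack of [11], which compares consecutive models. Forecasts avoid this problem because their expected total squared fluctuation is bounded.

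**Reductions Between Privacy Games.** Reductions among games on a single model appear in [15, 13]. For membership and dating, we know of no earlier general reduction beyond the $p/k$ baseline.

**Anonymity.** The closest ideas come from cryptogenography [3], in which a player tries to leak a secret without being identified. Jakobsen [12] bounds the information leaked by the increase in a logarithmic measure of suspicion. His bound anticipates the quadratic scaling in our first direction, and his extremal protocol resembles Example 1. It concerns an unbounded Bayesian observer and does not give an efficient attack.

Su, Cheng and Wang [17] study locating one sample from $P$ among $k-1$ independent samples from $Q$. They prove $\mathrm{TV}(P,Q)/k\le s-1/k\le\mathrm{TV}(P,Q)$. We allow arbitrary adaptivity, and we remove the factor $k$ by comparing $s$ with the membership advantage of the whole sequence.

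**Privacy Amplification.** Using a record at a random step amplifies differential privacy [1, 7]. Theorem 5 obtains square-root amplification in total variation from the average-case assumption that the step is hard to guess. Theorem 6 shows that such an assumption is necessary.

**Techniques.** Studying the jumps of a forecast martingale goes back to Cleve and Impagliazzo [5]. Estimating it by random continuations is standard in tampering attacks [6]. We also use a Poisson comparison in the style of Bentkus [2], a form of Garsia's energy inequality [9], and the record process of the secretary problem. We prove the versions we need.

## 3 Membership and Dating with Model Updates

### 3.1 Threat Model

The learner starts from a model $f_0$ and receives batches $D_1,\dots,D_k$, each holding $n_{\rm up}$ fresh independent samples from $\mathcal D$. It is **incremental** if $f_j$ is computed from $f_0,\dots,f_{j-1}$, the batch $D_j$, and fresh randomness. It may make many passes over $D_j$. Any optimizer state carried between updates must be part of the release.

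The attacker sees a target $x$ and the released parameters. It knows the update algorithm and can sample from $\mathcal D$. It can therefore perform a **shadow run from $j$**, which keeps $f_0,\dots,f_j$ and regenerates the later models on fresh batches. This access is stronger than the query access assumed in [11].

### 3.2 Formalization

The target is drawn independently of the training data. It may come from $\mathcal D$ or be a fixed canary. Let $H_j=(x,f_0,\dots,f_j)$, taking values in a standard Borel space. Let $P_0$ be the law of the view $H_k$ when $x$ is not used. For $i\in[k]$, let $P_i$ be its law when $x$ replaces a random element of $D_i$. We use only the following consequence of incrementality.

> **(★)** $H_0$ has the same law under $P_0,\dots,P_k$. For $j\ne i$, the conditional law of $f_j$ given $H_{j-1}$ is the same kernel $Q_j$ under $P_i$ as under $P_0$.

A **membership attack** answers IN with probability $\varphi(H_k)$. Its rates are
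$$\alpha=\mathbb E_0\varphi,\qquad\beta_i=\mathbb E_i\varphi,\qquad\beta=\tfrac1k\textstyle\sum_i\beta_i,$$
and its advantage is $\beta-\alpha$. Let $\Delta$ be the largest possible advantage.

A **dating attack** outputs an index $g$, and its accuracy is $\frac1k\sum_iP_i(g=i)$. Let $s$ be the largest possible accuracy. A dating attack is **online** if it must announce $j$ before seeing $f_{j+1}$, as the Delta attack does once its thresholds are fixed. Let $s_{\rm on}$ be the largest online accuracy.

In the terms of [11], the best generic accuracy is $(1+\Delta)/2$. The best specific accuracy, for which random guessing scores $1/(2k)$, lies between $s/2$ and $s/2+1/(2k)$.

## 4 Attack Algorithms

The learner is incremental throughout this section.

### 4.1 From Whether to When

Fix a membership attack $\varphi$ with $\beta>\alpha$. The **forecast** $V_j$ is the expected value of $\varphi$ on a shadow run from $j$. It is a function of $H_j$, with $V_k=\varphi$ and $\mathbb EV_0=\alpha$. For $t\ge0$ put
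$$\psi(t)=\frac{t^2}{t+\alpha(1-\alpha)},$$
with the convention $0/0=0$.

> **Algorithm 1 (ForecastDiff).** Compute $Z_j=V_j-V_{j-1}$ for $j\in[k]$. Output $j$ with probability proportional to $Z_j^2$, or arbitrarily if every $Z_j$ is zero.

**Theorem 1.** *For every $i$, Algorithm 1 outputs $i$ with $P_i$-probability at least $\psi(|\beta_i-\alpha|)$. Its accuracy is at least*
$$\psi(\beta-\alpha)=\frac{(\beta-\alpha)^2}{\beta-\alpha^2}.$$

Attacks with very low false-positive rates are of particular concern [4]. In that regime, an online rule dates nearly all of the members that the attack flags.

**Proposition 2.** *Let $\alpha>0$, and let $\tau$ be the first $j\ge0$ with $V_j\ge\sqrt\alpha$. For every $i$,*
$$P_i(\text{the attack answers IN and }\tau=i)\ge\beta_i-2\sqrt\alpha.$$

### 4.2 Analytical Justification

*Proof of Theorem 1.* By definition, $V_{j-1}$ is the average of $V_j$ over $f_j\sim Q_j$. So (★) gives
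$$\mathbb E_i[Z_j\mid H_{j-1}]=0\qquad(j\ne i).\tag{1}$$
Summing the increments gives $\mathbb E_iZ_i=\beta_i-\alpha$.

Let $u(v)=v(1-v)$. For all $v$ and $z$,
$$z^2+u(v+z)=u(v)+(1-2v)z.\tag{2}$$
Apply (2) to each step, sum, and use (1). Since $u$ is concave and nonnegative on $[0,1]$,
$$\mathbb E_i\sum_jZ_j^2=\mathbb E_i\big[u(V_0)-u(V_k)+(1-2V_{i-1})Z_i\big]\le u(\alpha)+\mathbb E_i|Z_i|.$$
By Cauchy–Schwarz, the probability of outputting $i$ is at least
$$\mathbb E_i\frac{Z_i^2}{\sum_jZ_j^2}\ge\frac{(\mathbb E_i|Z_i|)^2}{\mathbb E_i\sum_jZ_j^2}\ge\psi(\mathbb E_i|Z_i|).$$
The function $\psi$ is increasing, which gives the first claim. It is also convex, so averaging over $i$ gives the second. ∎

*Proof of Proposition 2.* The laws $P_i$ and $P_0$ agree on $H_{i-1}$, and $V$ is a nonnegative $P_0$-martingale with mean $\alpha$. Doob's maximal inequality gives $P_i(\tau<i)\le\sqrt\alpha$. By (1), $\mathbb E_i[\varphi\mid H_i]=V_i$, so $\mathbb E_i[\varphi\,\mathbf 1\{V_i<\sqrt\alpha\}]\le\sqrt\alpha$. If neither $\tau<i$ nor $V_i<\sqrt\alpha$ holds, then $\tau=i$. ∎

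### 4.3 Using Few Shadow Runs

Algorithm 1 uses $k+1$ exact forecasts. Estimates of about $\log k$ of them suffice. For $\gamma\in(0,1)$, set
$$K=\lceil\gamma^{-3}\rceil,\qquad J=K+1+\lceil\log_2k\rceil,\qquad\eta=\frac\gamma{4K},\qquad R=\Big\lceil\frac{\ln(2J/\gamma)}{2\eta^2}\Big\rceil.$$

> **Algorithm 2 (ForecastSearch).** Whenever $V_j$ is needed, use the average $\hat V_j$ of the attack's answers on $R$ shadow runs from $j$.
>
> 1. Split $[k]$ into at most $K$ intervals, each of length at most $\lceil k/K\rceil$.
> 2. Choose an interval $(l,r]$ with probability proportional to $(\hat V_r-\hat V_l)^2$.
> 3. Use bisection to find the first $j\in(l,r]$ with $|\hat V_j-\hat V_l|>2\gamma$, treating this condition as if it were monotone in $j$. Output the result.

**Theorem 3.** *Algorithm 2 has accuracy at least $\psi(\beta-\alpha)-8\gamma$. It uses at most $JR$ shadow runs, which is $\mathrm{poly}(1/\gamma)\cdot\log k\,\log\log k$ for $k\ge3$.*

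*Proof sketch.* The forecast is usually almost constant from the start of the target's interval until the target arrives. Paths that later return to this level contribute almost nothing to the advantage, by optional stopping. Bisection succeeds on the remaining paths. Appendix A gives the full proof.

### 4.4 From When to Whether

Let $g$ be a dating attack of accuracy at least $1/k+\epsilon$, with $\epsilon>0$. Nothing is assumed about its behavior on non-members. We test whether seeing the real $f_j$ makes $g$ more likely to answer $j$.

> **Algorithm 3 (Rewind).** For $j=0,\dots,k$, let $g_j$ be the output of $g$ on an independent shadow run from $j$. Compute
> $$A=\sum_{j=1}^k\mathbf 1\{g_j=j\},\qquad B=\sum_{j=1}^k\mathbf 1\{g_{j-1}=j\}.$$
> Let $T$ be $A-B$ clipped to $[-\lambda,\lambda]$, where $\lambda=\log_{3/2}(16/\epsilon)$. Answer IN with probability $\frac12+\frac T{2\lambda}$.

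**Theorem 4.** *Algorithm 3 has advantage at least $\epsilon/(10\ln(16/\epsilon))$.*

*Proof sketch.* The mean of $A-B$ is zero for non-members and at least $\epsilon$ for members. Both counts have exponential tails uniformly in $k$, so clipping costs little. Appendix B gives the full proof.

## 5 Evaluation

We evaluate the reductions analytically, by comparing them with the best possible attacks. The proofs are in Appendices C–E.

### 5.1 Hiding the Date

**Q1: How well can an incremental learner that leaks membership hide the date?**

**Theorem 5.**

*(a) Every incremental learner satisfies*
$$\Delta\le\sqrt{\frac s{2\pi}}+\frac43s.$$

*(b) For every integer $r\ge1$ there are incremental learners with $s\le1/r$ and $\Delta\to e^{-r}r^r/r!$ as $k\to\infty$. By Stirling's formula, the constant $2\pi$ in (a) is therefore optimal.*

*(c) For all $0\le\alpha<\beta\le1$ and all large $k$, some incremental learner admits an attack with false-positive rate $\alpha$ and true-positive rate at least $\beta$, and yet has*
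$$s\le24\,\frac{(\beta-\alpha)^2}{\beta-\alpha^2}+\frac1k.$$

**Q1 answer:** At small advantage, no learner does asymptotically better than Example 1. The guarantee of Theorem 1 is within a constant factor of the best possible at every pair $(\alpha,\beta)$.

### 5.2 Hiding Membership

**Q2: How much can an incremental learner reveal about the date while hiding membership?**

**Theorem 6.** *Every incremental learner satisfies*
$$s_{\rm on}\le\frac1k+\Delta\ln\frac e\Delta,\qquad s\le\frac1k+\Delta+2\Delta\ln\frac e\Delta.$$
*For all integers $1\le r\le k$, some incremental learner has $\Delta=r/k$ and $s_{\rm on}\ge\Delta\ln(e/\Delta)$.*

**Q2 answer:** As $k\to\infty$, the exact frontier for online attacks is $\Delta\ln(e/\Delta)$. In particular, the logarithm in Theorem 4 cannot be removed.

### 5.3 Impact of Training Strategy

**Q3: Does the equivalence survive when old batches are reused?**

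A learner has **window $w$** if update $j$ may read $D_{j-w+1},\dots,D_j$. Incremental learners have window 1, while the SGD-Full strategy of [11] reads every earlier batch. An attacker is **informed** if it also knows all the datasets as they were before the target's possible insertion, as is common in auditing.

**Theorem 7.**

*(a) Let $k,n_{\rm up}\ge2$. There is a learner with window 2 that has $\Delta=1$ and $s=1/k$. There is another that has $\Delta=0$ and $s=1$.*

*(b) Against a learner with window $w$, an informed attacker can convert any membership attack with $\beta>\alpha$ into a dating attack of accuracy at least $\psi(\beta-\alpha)/w$. The factor $1/w$ is optimal.*

Hiding the date does not require an exotic learner. Appendix E shows that recomputing a sum with fresh Gaussian noise can give $\Delta\to1$ and $s\to0$.

**Q3 answer:** In general it does not. For informed attackers, the loss in passing from whether to when is the length of the window, regardless of the number of updates.

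## 6 Conclusions

Under incremental training, membership and arrival time leak together. Dating accuracy can vanish as updates accumulate only if the membership advantage vanishes too. A successful MI audit of the final model thus certifies a timing risk for the released sequence, without any further experiment. Replay can separate the two risks, which gives a structural difference between training on new data and training on all data.

Our guarantees assume access to the parameters and faithful shadow runs, and we have not tested the attacks experimentally. We leave open what can be achieved with queries alone. We also leave a factor of two in the leading constant of Theorem 6 for attacks that are not online.

## Appendix A: Proof of Theorem 3

The algorithm estimates at most $J$ forecasts. Condition on the view. By Hoeffding's inequality, all estimates are within $\eta$ of the truth except with probability $2Je^{-2R\eta^2}\le\gamma$. At a cost of $\gamma$ in accuracy, we may therefore analyze the variant that clips each $\hat V_j$ to $[V_j-\eta,V_j+\eta]$.

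In this appendix, $\mathbb E$ averages over a uniform index $i$ and a view drawn from $P_i$. Let $W_b$ be the increment of $V$ over the $b$-th interval. Let $(l,r]$ be the interval containing $i$, and write $W=V_r-V_l$. By (1), $\mathbb EW=\beta-\alpha$. Define the events
$$C=\{|V_j-V_l|\le\gamma\text{ for }l\le j<i\},\qquad G=C\cap\{|V_j-V_l|>3\gamma\text{ for }i\le j\le r\}.$$
Since $2\eta\le\gamma$, bisection in the correct interval returns $i$ whenever $G$ holds. Put $a=\mathbb E[\mathbf 1_G|W|]$.

**Step 1: $a\ge\beta-\alpha-4\gamma$.** The event $C$ depends only on $H_{i-1}$. Doob's inequality gives
$$P_i(C^c)\le\gamma^{-2}\,\mathbb E_0(V_{i-1}-V_l)^2.$$
This second moment is zero for the first index of an interval. For each of the at most $k/K$ other indices of interval $b$, it is at most $\mathbb E_0W_b^2$. Also $\sum_b\mathbb E_0W_b^2\le1/4$. Averaging over $i$ gives $\Pr(C^c)\le1/(4K\gamma^2)\le\gamma$, and hence $\mathbb E[W\mathbf 1_{C^c}]\le\gamma$.

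On $C\setminus G$, let $\sigma$ be the first $j\in[i,r]$ with $|V_j-V_l|\le3\gamma$. Under $P_i$, the process $V$ is a martingale from time $i$ onward. Optional stopping gives
$$\mathbb E[W\mathbf 1_{C\setminus G}]=\mathbb E[(V_\sigma-V_l)\mathbf 1_{C\setminus G}]\le3\gamma.$$
Subtracting both contributions from $\mathbb EW$ proves the step.

**Step 2: $\mathbb E[\mathbf 1_G\sum_bW_b^2]\le u(\alpha)+a$.** By (1) and (2), the intervals before $(l,r]$ contribute at most
$$\mathbb E[u(V_0)-u(V_l)]\le u(\alpha)-\mathbb E[\mathbf 1_Gu(V_l)].$$
Given $i$, the event $G$ depends only on $H_r$. The later intervals therefore contribute at most $\mathbb E[\mathbf 1_Gu(V_r)]$. Finally, (2) gives $W^2+u(V_r)\le u(V_l)+|W|$. Adding these bounds proves the step.

**Step 3: the accuracy.** The estimated increments satisfy $|\hat W|\ge|W|-\gamma$ and
$$\sum_b\hat W_b^2\le\sum_bW_b^2+4K\eta=\sum_bW_b^2+\gamma.$$
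Let $a'=(a-\gamma)_+$. By Cauchy–Schwarz and Step 2, the accuracy of the clipped variant is at least
$$\mathbb E\Big[\mathbf 1_G\frac{\hat W^2}{\sum_b\hat W_b^2}\Big]\ge\frac{a'^2}{a'+u(\alpha)+2\gamma}\ge\psi(a')-2\gamma.$$
The function $\psi$ is increasing and 1-Lipschitz, and $a'\ge\beta-\alpha-5\gamma$ by Step 1. So this accuracy is at least $\psi(\beta-\alpha)-7\gamma$. Undoing the clipping costs one more $\gamma$. ∎

## Appendix B: Proof of Theorem 4

**Lemma 8.** *Let $(a_t)$ be a finite $\{0,1\}$-valued sequence adapted to a filtration $(\mathcal G_t)$, and write $A_{>j}=\sum_{t>j}a_t$. If $\mathbb E[A_{>j}\mid\mathcal G_j]\le1$ for all $j\ge j_0$, then $\mathbb E[(3/2)^{A_{>j}}\mid\mathcal G_j]\le2$ for all $j\ge j_0$.*

*Proof.* Telescoping gives
$$(3/2)^{A_{>j}}=1+\tfrac12\sum_{t>j}a_t(3/2)^{A_{>t}}.$$
Condition the $t$-th term on $\mathcal G_t$ and use backward induction on $j$. The conditional expectation is at most $1+\frac12\cdot2\cdot1=2$. ∎

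**Means.** Under $P_0$, every shadow run has law $P_0$, so $\mathbb E_0(A-B)=0$. Under $P_i$, a shadow run from $j$ has law $P_0$ if $j<i$ and law $P_i$ if $j\ge i$. All terms except the $i$-th cancel, leaving
$$\mathbb E_i(A-B)=P_i(g=i)-P_0(g=i).$$
Since $\sum_iP_0(g=i)\le1$, the average over $i$ is at least $\epsilon$.

**Tails.** Let $\mathcal G_j$ be generated by $H_j,g_0,\dots,g_j$, and let $\mathcal G_{-1}$ be trivial. Under $P_0$, the variables $g_t$ with $t>j$ all have the same conditional law given $\mathcal G_j$. The probabilities that this law assigns to distinct indices sum to at most one. Lemma 8 therefore applies to $a_t=\mathbf 1\{g_t=t\}$ and to $a_t=\mathbf 1\{g_t=t+1\}$. It gives
$$\mathbb E_0(3/2)^A\le2,\qquad\mathbb E_0(3/2)^B\le2.$$
Under $P_i$, the same reasoning applies for $j\ge i$, and the terms of $A$ before $i$ have their $P_0$ law. Splitting $A$ at $i$ gives $\mathbb E_i(3/2)^A\le2\cdot\frac32\cdot2=6$.

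**Clipping.** We have
$$A-B-(A-\lambda)_+\le T\le A-B+(B-\lambda)_+,$$
and $y_+\le(3/2)^y$ for every real $y$. The advantage is therefore at least
$$\frac{\epsilon-8(2/3)^\lambda}{2\lambda}=\frac\epsilon{4\lambda}\ge\frac\epsilon{10\ln(16/\epsilon)}.\qquad∎$$

## Appendix C: The Inequalities in Theorems 5 and 6

### C.1 Likelihood Ratios

We prove the inequalities for every family of laws satisfying (★). Let $Q'_i$ be the kernel of $f_i$ under $P_i$. We may assume $Q_i'\ll Q_i$. Indeed, replacing every $Q_j$ by $(1-\theta)Q_j+\theta Q'_j$ preserves (★) and moves each law by at most $k\theta$ in total variation, so we can let $\theta\to0$ at the end.

Put $X_i=\frac1k\,dQ'_i/dQ_i$, a function of $H_i$, and let $S_j=X_1+\dots+X_j$. By (★), $dP_i/dP_0=kX_i$. With all expectations in this appendix taken under $P_0$,
$$\mathbb E[X_i\mid H_{i-1}]=\tfrac1k,\qquad\Delta=\mathbb E(1-S_k)_+=\mathbb E(S_k-1)_+,\qquad s=\mathbb E\max_iX_i.\tag{3}$$

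### C.2 Proof of Theorem 5(a)

We compare the remaining sum with a Poisson process whose jump size is the largest $X_i$ seen so far. For $t\in[0,1]$, $z\in\mathbb R$ and $m>0$, define
$$F(t,z,m)=\mathbb E\big(z-m(\Pi+U)\big)_+,$$
where $\Pi\sim\mathrm{Poisson}(t/m)$ and $U\sim\mathrm{Unif}[-\frac12,\frac12]$ are independent. This function is convex and nondecreasing in $z$, and $F(0,z,m)\ge z_+$. Let $\chi(m)=\sqrt{m/(2\pi)}+m/3$.

**Lemma 9.** *$\partial_mF(t,z,m)\le\chi'(m)$.*

*Proof.* Write $r=t/m$, $c=z/m$ and $W=\Pi+U$. Let $\pi_r$ be the Poisson mass function, and let $\pi^*$ be its maximum. Since $\partial_r\pi_r(j)=\pi_r(j-1)-\pi_r(j)$,
$$\partial_mF=r\,\mathbb E\big[(c-W)_+-(c-W-1)_+\big]-\mathbb E\big[W\mathbf 1\{W<c\}\big].$$
The Poisson identity $\mathbb E[\Pi\,\mathbf 1\{W<c\}]=r\Pr(W+1<c)$ reduces this to
$$\partial_mF=r\,\mathbb E\big[(c-W)\mathbf 1\{0<c-W\le1\}\big]-\mathbb E\big[U\mathbf 1\{U<c-\Pi\}\big].$$
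The density of $W$ is at most $\pi^*$, so the first term is at most $r\pi^*/2$. The second contributes at most $\mathbb E(-U)_+=1/8$.

The Poisson mode is $j=\lfloor r\rfloor$. Using $n!\ge\sqrt{2\pi n}\,(n/e)^n$,
$$r\pi^*=(j+1)\pi_r(j+1)\le(j+1)\pi_{j+1}(j+1)\le\sqrt{\frac{r+1}{2\pi}}.$$
Since $r\le1/m$,
$$\partial_mF\le\frac1{2\sqrt{2\pi m}}+\frac1{2\sqrt{2\pi}}+\frac18\le\chi'(m).\qquad∎$$

**Lemma 10.** *If $0\le Y\le m$ and $\mathbb EY=p\le q\le1-t$, then*
$$\mathbb EF(t,z-Y,m)\le F(t+q,z,m)+q-p.$$

*Proof.* Let $\phi$ be convex. It lies below its chord on $[0,m]$, and above the extension of that chord at $2m,3m,\dots$. Hence $\mathbb E\phi(Y)\le\mathbb E\phi(m\Pi')$ for $\Pi'\sim\mathrm{Poisson}(p/m)$. Taking $\phi(y)=F(t,z-y,m)$ gives $\mathbb EF(t,z-Y,m)\le F(t+p,z,m)$.

Raising $t+p$ to $t+q$ subtracts an independent nonnegative variable of mean $q-p$ inside the positive part. This lowers $F$ by at most $q-p$. ∎

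Fix $m_0>0$, and set
$$m_j=\max(m_0,X_1,\dots,X_j),\qquad Y_j=\min(X_j,m_{j-1}),\qquad F_j=F(1-j/k,\,1-S_j,\,m_j).$$
Lemma 9 and monotonicity in $z$ give
$$F_j\le F(1-j/k,\;1-S_{j-1}-Y_j,\;m_{j-1})+\chi(m_j)-\chi(m_{j-1}).$$
Apply Lemma 10 conditionally on $H_{j-1}$, with $q=1/k$. Since $X_j-Y_j=m_j-m_{j-1}$,
$$\mathbb EF_j\le\mathbb EF_{j-1}+\mathbb E[m_j-m_{j-1}]+\mathbb E[\chi(m_j)-\chi(m_{j-1})].$$
Summing over $j$ yields $\Delta\le\mathbb EF_k\le F_0+\mathbb E[m_k+\chi(m_k)]$.

By Cauchy–Schwarz, $F_0\le\sqrt{m_0+m_0^2/12}$. By (3), $\mathbb Em_k\le s+m_0$. Using the concavity of $\chi$ and letting $m_0\to0$ gives $\Delta\le s+\chi(s)$, as claimed. ∎

### C.3 Upper Bounds in Theorem 6

The process $N_j=S_j-j/k$ is a martingale with $N_0=0$ and $N_j\ge-1$. By (3), both $(N_k)_+$ and $(-N_k)_+$ have mean $\Delta$. Doob's inequality gives, for either sign and all $y>0$,
$$P_0\big(\max_j(\pm N_j)\ge y\big)\le\Delta/y.$$
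Therefore
$$\mathbb E\max_j(-N_j)\le\int_0^1\min(1,\Delta/y)\,dy=\Delta\ln(e/\Delta).\tag{4}$$

An online attack is a possibly randomized stopping time $\tau$, and we may assume that it always answers by time $k$. Its accuracy is
$$\mathbb EX_\tau=\tfrac1k+\mathbb EN_\tau-\mathbb EN_{\tau-1}.$$
Optional stopping gives $\mathbb EN_\tau=0$, and (4) bounds the last term. This proves the bound on $s_{\rm on}$.

For general attacks,
$$\max_iX_i-\tfrac1k\le\max_jN_j+\max_j(-N_j).$$
Since $N_k\ge N_j-1$, we have $(\max_jN_j-1)_+\le(N_k)_+$. Integrating Doob's bound over $[0,1]$ then gives $\mathbb E\max_jN_j\le\Delta\ln(e/\Delta)+\Delta$. Together with (4), this proves the bound on $s$. ∎

## Appendix D: Extremal Learners

**Lemma 11.** *Let $\rho_j(\cdot\mid o_1,\dots,o_{j-1})$ be arbitrary probability kernels on $[0,1)$. For every $n_{\rm up}$, there are a distribution $\mathcal D$ and an incremental learner whose view, for $x\sim\mathcal D$, has a sufficient statistic $(o_1,\dots,o_k)$ with the following properties. Each $o_j$ is computed from $H_j$. Given the past, $o_j$ has law $\rho_j$ under $P_j$ and is uniform under every other hypothesis.*

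*Proof.* A record consists of a key in $\{0,1\}^{\mathbb N}$ and tags $y_1,\dots,y_k\in\mathbb R/\mathbb Z$, all independent and uniform. Update $j$ finds the least $\ell$ for which the keys in $D_j$ have distinct $\ell$-bit prefixes. It publishes a table indexed by $\{0,1\}^\ell$. The *offset* $o_j$ of any record is its tag $y_j$ minus the table entry at its prefix.

The learner sets the entry of each batch member so that the member's offset is a fresh draw from $\rho_j$, given that member's earlier offsets. The remaining entries are uniform.

The length $\ell$ is unchanged when all keys are XORed with a common string. Its law is therefore unchanged by conditioning on one key. The entries of members other than $x$ are independent and uniform, because their $j$-th tags are. So, given $H_{j-1}$, the hypothesis affects only the law of the target's offset. ∎

**Proof of Theorem 5(b).** For $k\ge r$, take $\rho_j$ uniform on $[0,r/k)$. Then $X_j=\mathbf 1\{o_j<r/k\}/r$, so $s\le1/r$. Moreover,
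$$\Delta=\mathbb E\big(1-\mathrm{Bin}(k,r/k)/r\big)_+\longrightarrow\mathbb E\big(1-\mathrm{Poisson}(r)/r\big)_+=e^{-r}r^r/r!.\qquad∎$$

**Proof of Theorem 5(c).** Put $\delta=\beta-\alpha$ and $a=\min(\alpha,1-\alpha)$. Both learners below record a coin flip in $f_0$.

Suppose $\delta>a/3$. The learner publishes every batch with probability $\delta$, and otherwise publishes nothing. The attack answers correctly in the first case, and answers IN with probability $\alpha/(1-\delta)$ in the second. Its rates are $\alpha$ and $\beta$. Also
$$s\le\delta+1/k\le4\psi(\delta)+1/k.$$

Suppose $\delta\le a/3$. Let $r=\lfloor a^2/(9\delta^2)\rfloor\ge a^2/(18\delta^2)$. With probability $a$ run the learner of part (b), and otherwise publish nothing. Since $e^{-r}r^r/r!\ge1/(e\sqrt r)$, for large $k$ the learner of part (b) admits an attack of advantage at least $1/(3\sqrt r)\ge\delta/a$. Let $\alpha'$ be its false-positive rate.

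Use that attack when tables are published. Otherwise answer IN with probability $(\alpha-a\alpha')/(1-a)$, which lies in $[0,1]$. The overall false-positive rate is $\alpha$, and the advantage is at least $\delta$. Finally,
$$s\le a/r+1/k\le18\delta^2/a+1/k\le24\psi(\delta)+1/k.\qquad∎$$

**Tightness in Theorem 6.** For $j\le r$, say that step $j$ is a *hit* if $o_j=0$, and let $\rho_j$ be the point mass at $0$. For $j>r$, say that step $j$ is a hit if $o_j<1/j$. For these steps let $\rho_j$ be uniform on $[0,1/j)$ if there has been no earlier hit, and uniform on $[0,1)$ otherwise.

Under $P_0$, the probability of no hit through step $j\ge r$ is $r/j$. If the first hit is at $j>r$, the likelihood ratio of $\frac1k\sum_iP_i$ to $P_0$ is $j/k+(k-j)/k=1$. If there is no hit, it is zero. These cases have full $P_0$-measure, so $\Delta=r/k$.

The online attack that announces the first hit has accuracy
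$$\frac1k\Big(r+\sum_{i=r+1}^k\frac r{i-1}\Big)\ge\frac rk\Big(1+\ln\frac kr\Big)=\Delta\ln\frac e\Delta.\qquad∎$$

## Appendix E: Learners with Replay

**Proof of Theorem 7(a).** Each record consists of a payload and an independent uniform pad in $\{0,1\}^{\mathbb N}$. The payload is a uniform key in $\{0,1\}^{\mathbb N}$ together with a uniform tag in $\mathbb Z_k$. The target is drawn from the same distribution.

Let $\kappa_j$ be the XOR of the pads in $D_j$. Each batch contains a record other than $x$. So under every hypothesis, the $\kappa_j$ are independent and uniform given $x$ and all payloads.

For $j<k$, the learner releases a binary encoding of the payloads of $D_1,\dots,D_j$, XORed with $\kappa_j$. Update $j+1$ can decrypt this release, since it may read $D_j$. To the attacker, these releases are independent noise. Hence $f_k$ can be any randomized function of all the payloads, and $(x,f_k)$ is sufficient.

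For the first learner, $f_k$ is the unordered set of payloads. Then $\Delta=1$. Also $P_1=\dots=P_k$, so $s=1/k$.

For the second, $f_k$ is a $\mathbb Z_k$-valued table on the shortest prefixes that separate all keys. A member of $D_j$ receives the entry "tag minus $j$", and the other entries are uniform. As in Lemma 11, the target's offset is sufficient. It equals $i$ modulo $k$ under $P_i$, and it is uniform under $P_0$. Thus $s=1$, while $\frac1k\sum_iP_i=P_0$ gives $\Delta=0$. ∎

**Proof of Theorem 7(b).** Include the known datasets in $H_0$, and compute forecasts by rerunning the learner on them. Under $P_i$, only steps $i,\dots,i+w-1$ can deviate from their $P_0$ kernels.

Choose a residue modulo $w$ uniformly. Cut $[k]$ into intervals just before each index with that residue. Apply Algorithm 1 to the increments over these intervals, and output the first index of the chosen interval.

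With probability $1/w$, the residue is that of $i$. In that case all deviating steps lie in the interval starting at $i$, and the proof of Theorem 1 applies to the coarser sequence. The success probability under $P_i$ is thus at least $\psi(|\beta_i-\alpha|)/w$. Averaging over $i$ gives the bound.

For optimality, let $w$ divide $k$, and let $x$ be a fixed canary outside the support of $\mathcal D$. At each multiple of $w$, the learner reports only whether $x$ occurred in the last $w$ batches. Then $\alpha=0$ and $\beta=1$ are achievable, while the best informed dating accuracy is $1/w$. ∎

**Noisy recomputation.** Let $k$ be a perfect square, $n_{\rm up}=1$, and $x\sim\mathcal D=\mathcal N(0,I_d)$ with $d=k^2$. Let $f_j$ be the sum of the first $j$ records plus fresh noise $\mathcal N(0,\sigma^2I_d)$, where $\sigma^2=k^{9/4}$.

Swapping the records at times $i$ and $i+1$ changes only the mean of $f_i$. Therefore
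$$\mathrm{TV}(P_i,P_{i+1})\le\frac{\sqrt{2d}}{\sigma\sqrt{2\pi}}\le k^{-1/8}.$$
The densities satisfy $\max_ip_i\le p_1+\sum_{i<k}(p_{i+1}-p_i)_+$, so $s\le1/k+k^{-1/8}$.

Now let $\bar f$ be the average of the last $\sqrt k$ releases. Under $P_0$, it is a centered spherical Gaussian independent of $x$, with coordinate variance at most $2k^{7/4}$. Under $P_i$ with $i\le k-\sqrt k$, it is $x$ plus such a Gaussian. Since $\|x\|^2/k^2\to1$ in probability, the test $\langle x,\bar f\rangle>\|x\|^2/2$ has advantage tending to one. Hence $\Delta\to1$ and $s\to0$.
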